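\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}[2]{\overline{\epsilon}^{\,\mathrm{#1}}_{\mathrm{#2}}}
\newcommand{\eoc}{\overline{\epsilon}^{\,\pi'}_{\mathrm{oc}}}

\title{Agnostic System Identification\\ by a Single Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller designed on a learned model has to work on the real system, even when every
available model is wrong. Ross and Bagnell showed that no-regret model fitting gives a
guarantee of this kind. We prove their theorem, with the same constants and for all three of
their losses, by changing measure once in a single random experiment. The proof uses no
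Bellman equation, simulation lemma, contraction or coupling construction. Its main step is that
multiplying a number in $[0,1]$ by $r\in[0,1]$ lowers it by at most $1-r$. For the log loss,
the same experiment also improves the dependence on the horizon and on the exploration
distribution.
\end{abstract}

\section{Introduction}

In model-based reinforcement learning (MBRL), a model is trained to predict single transitions
but is judged by the long-run cost of the policy computed from it. The two criteria can
disagree, since that policy may lead the system to states where the model was never trained.

\citet{RB12} addressed this with a version of the DAgger algorithm that takes half of its data
from the current policy and half from an exploration distribution. Their main result
(Theorem~4.1 there) bounds the excess cost of the learned policies in terms of the planning
error, the error of the best model in the class, and the regret of the model learner. The real
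system need not belong to the class. The usual proof first derives a simulation lemma from the
Bellman equation, and then applies it at every iteration to both the learned policy and the
comparison policy.

In this paper we treat all iterations and both policies together. We describe one randomized
test, with a score in $[0,1]$, that can be run on the real system or on the learned models.
The quantity to be bounded is, up to scale, exactly the difference between its two mean scores.
Weighting the real run by likelihood ratios bounds this difference in one line. The approach is
borrowed from indistinguishability proofs in cryptography \citep{Pat08,HT16}.

Section~\ref{secBack} fixes notation and reviews earlier proofs. Section~\ref{secTest} analyzes
the test, and Section~\ref{secMain} deduces the theorem. A routine point of measurability and
the proof of the improved log-loss bound are in the supplementary material.

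\section{Background and Notation}\label{secBack}

We follow the notation of \citet{RB12}. The real system is a Markov decision process with states
$S$ and actions $A$ (discrete or continuous), next-state distributions $T_{sa}$, initial
distribution $\mu$, discount $\gamma\in[0,1)$, and known costs
$C(s,a)\in[C_{\min},C_{\max}]$. Put $C_{\mathrm{rng}}=C_{\max}-C_{\min}$ and
$H=\gamma C_{\mathrm{rng}}/(1-\gamma)^2$. For a policy $\pi$, let $D^t_{\mu,\pi}$ be the law of
$(s_t,a_t)$ in the real system, and set
\[
D_{\mu,\pi}=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}D^t_{\mu,\pi},
\qquad
J_\mu(\pi)=\frac{1}{1-\gamma}\,\E_{D_{\mu,\pi}}[C].
\]
Given an exploration distribution $\nu$ on $S\times A$, the mismatch
$c^\pi_\nu=\sup_{s,a}D_{\mu,\pi}(s,a)/\nu(s,a)$ is the least $c$ with $D_{\mu,\pi}\le c\nu$.
Bounds that contain an infinite quantity are read as vacuous.

Consider models $\hat T^1,\dots,\hat T^N$, policies $\pi_1,\dots,\pi_N$, and training
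distributions $\rho_1,\dots,\rho_N$ on $S\times A$. If these are random, fix a realization. The
mixture policy $\overline\pi$ follows one uniformly chosen $\pi_i$ throughout, so
$J_\mu(\overline\pi)=\frac1N\sum_iJ_\mu(\pi_i)$. The policy $\hat\pi$ is a $\pi_i$ of least cost.
Let $\hat J^i_\mu$ denote the cost computed with $\hat T^i$ in place of $T$. The optimal control
error against a policy $\pi'$ is
\[
\eoc=\frac1N\sum_{i=1}^N\big[\hat J^i_\mu(\pi_i)-\hat J^i_\mu(\pi')\big].
\]
A model $T'$ is scored at iteration $i$ by one of three losses:
\begin{align*}
L^{\mathrm{L1}}_i(T')&=\E_{(s,a)\sim\rho_i}\|T_{sa}-T'_{sa}\|_1,\\
L^{\mathrm{KL}}_i(T')&=\E_{(s,a)\sim\rho_i}\KL(T_{sa}\,\|\,T'_{sa}),\\
L^{\mathrm{cls}}_i(T')&=\E_{(s,a)\sim\rho_i,\;s'\sim T_{sa}}\,\ell(T',s,a,s').
\end{align*}
The last is for deterministic models, with $\ell$ any upper bound on the 0-1 loss of predicting
$s'$. For $\mathrm{x}\in\{\mathrm{L1},\mathrm{KL},\mathrm{cls}\}$, the prediction error is
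$\err{x}{prd}=\frac1N\sum_iL^{\mathrm{x}}_i(\hat T^i)$.

For the KL loss only, we use Pinsker's inequality, as earlier proofs do: any two probability
measures on the same space satisfy $\|P-Q\|_1\le\sqrt{2\KL(P\|Q)}$ \citep[see][]{PW25}.

\medskip\noindent{\bf Related Work:}
The simulation lemma is due to \citet{KS02}, who compared path probabilities under a uniform
bound on the model error. The theorem of \citet{RB12} needs errors averaged along real
trajectories. \citet{Vem23} lay out its standard derivation, with two uses of a value-function
identity followed by H\"older's inequality. They also give a different decomposition, in which
$\eoc$ is replaced by another error term. Unrolling the Bellman equation remains the method in
recent work on no-regret simulator learning \citep{DMM26}.

Simulation bounds can also be proved by perturbing state distributions \citep{XLY20}, or by
coupling two chains, as \citet{NZJ01} did for PageRank. \citet[Lemma~6.3]{FR23} bound value
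differences by a distance between trajectory laws, and return to a Bellman decomposition for
the per-step bound. Closest to our argument in MBRL is that of \citet{LP24}. They track the
overlap of real and simulated state distributions by induction on time, under a uniform error
bound. Like them, we use the pointwise minimum of two transition laws.

Bounding the advantage of a test by the expected shortfall of a likelihood ratio is the idea of
the H-coefficient technique \citep{Pat08} and the expectation method \citep{HT16}. Merging
several comparisons by a random choice, reading the discount as a stopping probability, and the
Weierstrass product inequality are also standard. Our contribution is the test that turns the
whole theorem into one application of these ideas.

\section{A Simple Randomized Test}\label{secTest}

Fix a comparison policy $\pi'$. Every bound below is unaffected by shifting the costs and is
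homogeneous under scaling them, and the case $C_{\mathrm{rng}}=0$ is trivial. In the test and in
the proofs we therefore take $C_{\min}=0$ and $C_{\max}=1$.

Algorithm~\ref{algTest} scores highly when the learned policies are costly and $\pi'$ is cheap.
We write $\E$ for expectation in its real run and $\hat\E$ for expectation in its simulated run.
The test is only a device for the analysis.

\begin{algorithm}[h]
\begin{algorithmic}
\STATE Draw independently a uniform $I\in\{1,\dots,N\}$, a fair coin, and a time $\tau\ge1$
with $\Pr(\tau>t)=\gamma^t$.
\STATE Set $\pi=\pi_I$ on heads and $\pi=\pi'$ on tails.
\STATE Follow $\pi$ from $s_1\sim\mu$ up to $(s_\tau,a_\tau)$, with transitions from $T$
(real run) or $\hat T^I$ (simulated run).
\STATE \textbf{Return} $X=C(s_\tau,a_\tau)$ on heads and $X=1-C(s_\tau,a_\tau)$ on tails.
\end{algorithmic}
\caption{A test that compares the learned models with the real system.\label{algTest}}
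\end{algorithm}

\subsection{Analysis}

How far apart can the two mean scores be, if the training distributions cover the state-action
pairs that the real run visits? The answer gives the control guarantee.

\begin{lemma}\label{lemTest}
If $\frac12(D_{\mu,\pi_i}+D_{\mu,\pi'})\le c\,\rho_i$ for every $i$, then
\[
J_\mu(\overline\pi)\le J_\mu(\pi')+\eoc+c\,H\,\err{L1}{prd}.
\]
\end{lemma}

\begin{proof}
Since $\Pr(\tau=t)=(1-\gamma)\gamma^{t-1}$, the mean cost of a policy at time $\tau$ is
$1-\gamma$ times its discounted cost, in either run. Hence
\begin{equation}\label{eqScore}
\E X=\tfrac12+\tfrac{1-\gamma}{2}\big[J_\mu(\overline\pi)-J_\mu(\pi')\big],
\qquad
\hat\E X=\tfrac12+\tfrac{1-\gamma}{2}\,\eoc .
\end{equation}
Let $e_i(s,a)=\|T_{sa}-\hat T^i_{sa}\|_1$. Give the $t$-th transition of the real run the
weight\footnote{In continuous spaces, read $T_{sa}(s')$ and $\hat T^i_{sa}(s')$ as densities with
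respect to $T_{sa}+\hat T^i_{sa}$. Neither law has to be absolutely continuous with respect to
the other. The denominator is almost surely positive in the real run.}
$r_t=\min\{1,\;\hat T^I_{s_ta_t}(s_{t+1})/T_{s_ta_t}(s_{t+1})\}$. Then
\begin{equation}\label{eqChange}
\hat\E X\;\ge\;\E\Big[X\prod_{t<\tau}r_t\Big]
\;\ge\;\E\Big[X-\sum_{t<\tau}(1-r_t)\Big]
\;=\;\E X-\tfrac12\,\E\sum_{t<\tau}e_I(s_t,a_t).
\end{equation}
The first step holds because $X\ge0$ and the weights turn each factor $T$ in the law of the run
into $\min(T,\hat T^I)\le\hat T^I$, while all other factors are common to the two runs. The
second holds because multiplying a number in $[0,1]$ by $r_t$ lowers it by at most $1-r_t$. The
third averages $1-r_t$ over $s_{t+1}$, using $\int(T_{sa}-\hat T^i_{sa})_+=\frac12e_i(s,a)$.

The $t$-th term of the last sum is present with probability $\gamma^t$, and
$\sum_{t\ge1}\gamma^tD^t_{\mu,\pi}=\frac{\gamma}{1-\gamma}D_{\mu,\pi}$. Averaging over $I$ and
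the coin gives
\begin{equation}\label{eqCount}
\E\sum_{t<\tau}e_I(s_t,a_t)
=\frac{\gamma}{1-\gamma}\cdot\frac1N\sum_{i=1}^N\E_{\frac12(D_{\mu,\pi_i}+D_{\mu,\pi'})}[e_i]
\le\frac{\gamma c}{1-\gamma}\cdot\frac1N\sum_{i=1}^N\E_{\rho_i}[e_i].
\end{equation}
So $\E X-\hat\E X\le\frac{\gamma c}{2(1-\gamma)}\err{L1}{prd}$, which by \eqref{eqScore} is the
claim.
\end{proof}

The lemma makes no assumption on how the models and policies were produced. For example, $N=1$,
$\rho_1=\nu$ and $c=\frac12(c^{\pi_1}_\nu+c^{\pi'}_\nu)$ give the bound for batch learning in
\citet[Theorem~3.1]{RB12}.

\section{No-Regret Guarantees for Agnostic MBRL}\label{secMain}

At iteration $i$ of the algorithm of \citet{RB12}, an online learner proposes a model $\hat T^i$
from a class $\mathcal T$, and a planner computes $\pi_i$ from it. The learner then receives the
loss $L^{\mathrm{x}}_i$ under
\[
\rho_i=\tfrac12\nu+\tfrac12D_{\mu,\pi_i}.
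\]
The modeling error $\err{x}{mdl}=\inf_{T'\in\mathcal T}\frac1N\sum_iL^{\mathrm{x}}_i(T')$ is the
least loss in the class under $\overline\rho=\frac1N\sum_i\rho_i$. By definition, the learner has
average regret at most $\err{x}{rgt}$ if
\begin{equation}\label{eqRegret}
\err{x}{prd}\le\err{x}{mdl}+\err{x}{rgt},
\end{equation}
and it is no-regret if this holds with $\err{x}{rgt}\to0$ as $N\to\infty$. Training on the
negative log likelihood gives the same regret as training on $L^{\mathrm{KL}}_i$, since the two
differ by a term that does not depend on the model.

\subsection{Analysis}

It remains to check that these $\rho_i$ cover the test, and to compare the three losses.

\begin{theorem}[\citealp{RB12}, Theorem~4.1]\label{thmMain}
For every policy $\pi'$,
\[
J_\mu(\hat\pi)\le J_\mu(\overline\pi)\le
J_\mu(\pi')+\eoc+c^{\pi'}_\nu H\big[\err{L1}{mdl}+\err{L1}{rgt}\big].
\]
The bracket may be replaced by $\sqrt{2(\err{KL}{mdl}+\err{KL}{rgt})}$ or, for deterministic
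models, by $2(\err{cls}{mdl}+\err{cls}{rgt})$. If the learner is no-regret for the chosen loss,
the corresponding regret term vanishes as $N\to\infty$.
\end{theorem}

\begin{proof}
A minimum is at most an average, which is the first inequality. Let $c=c^{\pi'}_\nu$. Comparing
total masses in $D_{\mu,\pi'}\le c\nu$ gives $c\ge1$. Thus
$\frac12(D_{\mu,\pi_i}+D_{\mu,\pi'})\le c\rho_i$, and Lemma~\ref{lemTest} applies.

Draw $i$ uniformly, then $(s,a)\sim\rho_i$, then $s'$ from either $T_{sa}$ or $\hat T^i_{sa}$.
Pinsker's inequality for the two resulting laws of $(i,s,a,s')$ reads
$\err{L1}{prd}\le\sqrt{2\err{KL}{prd}}$. If $\hat T^i_{sa}$ is a point mass at $y$, then
$\|T_{sa}-\hat T^i_{sa}\|_1=2\Pr_{s'\sim T_{sa}}(s'\ne y)$, so deterministic models satisfy
$\err{L1}{prd}\le2\err{cls}{prd}$. All three bounds now follow from \eqref{eqRegret}. The final
assertion is the definition of no-regret.
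\end{proof}

\noindent{\bf A Sharper Bound for the Log Loss:}
Let $\kappa=\gamma c^{\pi'}_\nu/(1-\gamma)$, so that
$c^{\pi'}_\nu H=\kappa\,C_{\mathrm{rng}}/(1-\gamma)$. Applying Pinsker's inequality to the whole
test, instead of to one transition, replaces $\kappa$ by $\sqrt\kappa$.

\begin{theorem}\label{thmKL}
For every policy $\pi'$,
\[
J_\mu(\overline\pi)\le J_\mu(\pi')+\eoc
+\frac{C_{\mathrm{rng}}}{1-\gamma}\sqrt{2\kappa\big(\err{KL}{mdl}+\err{KL}{rgt}\big)}.
\]
For every $\gamma\in[2/3,1)$ and $c\ge1$, there is an instance with $c^{\pi'}_\nu=c$ and $\eoc=0$
in which $J_\mu(\overline\pi)-J_\mu(\pi')$ is positive and within a factor $2\sqrt2$ of the last
term.
\end{theorem}

This improves the KL form of Theorem~\ref{thmMain} whenever $\kappa>1$, in particular for all
$\gamma>1/2$. The mismatch now enters through its square root, and the horizon factor falls from
$(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}$. Savings in the horizon from the log loss are known in
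imitation learning \citep{FBM24} and in realizable MBRL \citep{WZLS24}, and the chain-rule
argument that we use is classical.

\section{Discussion}

The earlier proofs are not long, so we list what has been removed. Written out in full, the
standard proof (i) unrolls the Bellman equation into a simulation identity, (ii) bounds the range
of the model's value functions, (iii) centers them and applies H\"older's inequality, the
centering being needed for the stated constant, and (iv) combines two such estimates, of opposite
signs, at each iteration. A proof through state distributions exchanges (i) and (ii) for a flow
equation and an $L_1$ contraction, and still needs (iv) and the analogue of (iii) for costs. A
proof by coupling has to build a joint process and verify both of its marginals before reaching
(iv).

Here line \eqref{eqChange} takes the place of (i)--(iii), with no recursion to solve and no joint
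process to build. The coin and the complemented score take the place of (iv), so a one-sided
inequality, used once, is enough. What remains is the discounted sum in \eqref{eqCount}, the
coverage bound, the comparison of losses and the definition of regret, which the other routes
need as well.

Coupling is the nearest relative of \eqref{eqChange}: the product $\prod_{t<\tau}r_t$ is the
conditional probability that a stepwise maximal coupling would follow the real run to its end.
The inequality between the two ends of \eqref{eqChange} is the familiar subadditivity of total
variation along a process, and we do not claim it as new.

The test also accounts for the form of the algorithm. Its real run visits
$\frac12D_{\mu,\pi_i}+\frac12D_{\mu,\pi'}$. The learner cannot sample the second half, because
$\pi'$ is unknown, and substituting $\nu$ for it gives exactly $\rho_i$. Finally, stationarity
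of the policies was never used, so the proofs hold as written for history-dependent policies.

\section{Conclusion}

The guarantee of Ross and Bagnell says that one particular test cannot distinguish the learned
models from the real system by more than their training error allows. Reading it this way gives
an elementary proof of the full theorem, covers batch learning by the same lemma, and yields a
stronger bound for models fitted by maximum likelihood.

\section*{Supplementary Material}

\noindent{\bf Measurability:}
As usual, transitions and policies are probability kernels, and the $\sigma$-field of $S$ is
countably generated. This covers countable spaces and all separable metric spaces. The following
standard fact makes both the $L_1$ loss and the weights $r_t$ measurable. Take refining finite
partitions that generate the $\sigma$-field, and let $B_n(s')$ be the cell of the $n$-th
partition that contains $s'$. With $0/0=0$, the function
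\[
f_i(s,a,s')=\limsup_{n\to\infty}\frac{T_{sa}(B_n(s'))}{(T_{sa}+\hat T^i_{sa})(B_n(s'))}
\]
is jointly measurable. By convergence of bounded martingales, $f_i(s,a,\cdot)$ and
$1-f_i(s,a,\cdot)$ are densities of $T_{sa}$ and $\hat T^i_{sa}$ with respect to their sum.

\begin{proof}[Proof of Theorem~\ref{thmKL}]
Let $P$ and $\hat P$ be the laws of $(I,\text{coin},\tau,s_1,a_1,\dots,s_\tau,a_\tau)$ in the real
and simulated runs. The chain rule for relative entropy states that
$\KL(P_{UV}\|Q_{UV})=\KL(P_U\|Q_U)+\E_{P_U}\KL(P_{V|U}\|Q_{V|U})$ \citep[see][]{PW25}. Only the
transitions differ between the runs, so
\[
\KL(P\|\hat P)=\E\sum_{t<\tau}\KL\big(T_{s_ta_t}\,\|\,\hat T^I_{s_ta_t}\big)
\le\kappa\,\err{KL}{prd}.
\]
The inequality is \eqref{eqCount} with $c=c^{\pi'}_\nu$, whose derivation holds for any
nonnegative functions $e_i$. Since $X\in[0,1]$, Pinsker's inequality gives
\[
\E X-\hat\E X\le\tfrac12\|P-\hat P\|_1\le\sqrt{\kappa\,\err{KL}{prd}/2}.
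\]
The bound follows from \eqref{eqScore} and \eqref{eqRegret}.

For the instance, let $q=(1-\gamma)/\gamma\le1/2$, $S=\{0,1\}$, $A=\{a,b\}$ and $C(s,\cdot)=s$.
The system starts in state $0$, and state $1$ is absorbing. From state $0$, action $a$ moves to
$1$ with probability $q$, and action $b$ stays at $0$. The class $\mathcal T$ contains a single
model, which is correct except that it lets $b$ behave like $a$. All policies have the same cost
in this model. Let every $\pi_i$ always play $a$, let $\pi'$ always play $b$, and put
$\nu(0,b)=1/c$ and $\nu(0,a)=1-1/c$.

Then $c^{\pi'}_\nu=c$ and $\eoc=\err{KL}{rgt}=0$. The model errs only at $(0,b)$, which has mass
$1/(2c)$ under each $\rho_i$. Hence
\[
\err{KL}{mdl}=\frac1{2c}\log\frac1{1-q}\le\frac qc=\frac1\kappa,
\]
and the last term of the bound is at most $\sqrt2/(1-\gamma)$. On the other hand,
$J_\mu(\pi')=0$ and
\[
J_\mu(\overline\pi)=\frac1{1-\gamma}-\frac1{1-\gamma(1-q)}=\frac1{2(1-\gamma)}.\qedhere
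\]
\end{proof}

\end{document}
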